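# A Direct Proof of Selective Inhibition and Recruitment in Hierarchical Linear-Threshold Thalamocortical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCreesh and Cortés showed that, as the timescales of a hierarchical thalamocortical network separate, a control can silence its task-irrelevant nodes while the task-relevant ones track their equilibria. They assume finite saturation levels, input matrices of full row rank on the task-irrelevant nodes, and globally exponentially stable reduced-order dynamics below the top layer. We give a short, self-contained proof under the same assumptions. It consists of one convexity lemma and one Gronwall estimate, invokes no singular perturbation theorem, and treats the thalamus like any other layer. A constant control suffices, and it can be taken nonnegative when the input channels are inhibitory. For arbitrary input signs, a nonnegative feedforward term can still be used if the feedback gain depends on the timescales. An example shows that this dependence cannot be removed in general.

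## I. Introduction

Selective attention requires the brain to suppress the neuronal populations that are irrelevant to a task and to recruit the relevant ones. In hierarchical models of this process, slow regions drive faster ones. The thalamus complicates the picture because it communicates with every level, so the network is no longer a chain.

The main result of McCreesh and Cortés [1, Theorem IV.4] is that selective inhibition and recruitment remain achievable in such networks. Our goal is to prove this by an argument in which the interconnection topology plays no role. The idea is to watch each layer over a window that is long on its own timescale and short on the slower ones. On that window the slower layers barely move and, by induction, the faster ones are near equilibrium. The layer therefore follows its reduced-order dynamics, which brings it near equilibrium too.

*Literature Review:* Hierarchical selective recruitment was introduced for cortical chains by Nozari and Cortés [2], [3], extended to thalamocortical networks in [1], and surveyed in [4]. The proof in [1], the only one we know, follows [3]. It eliminates the layers one at a time with Veliov's Tikhonov theorem for differential inclusions [5]. The general theory of systems with several small parameters goes back to [6], [7]. Other approaches to timescale separation use nonstandard analysis [8], Lyapunov functions [9], or the stronger hypothesis of contractivity [10].

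The ingredients of our proof have precedents. Inhibition by a large constant input appears in [2, Theorem V.2] and [3, Theorem III.2]. Lipschitz continuity of single-valued maps with polyhedral graph is known from Robinson's work [11]; see also [3, Lemma IV.2]. Comparison with a frozen system through Gronwall's inequality is classical and underlies two-timescale stochastic approximation [12]. In that setting, Deb and Bhatnagar [13] proceed from the fastest timescale to the slowest, as we do, assuming Lipschitz equilibrium maps. We prove everything we need from these sources.

*Statement of Contributions:* We give an elementary proof of [1, Theorem IV.4] under its saturation, rank and stability assumptions. Three choices make it short. First, we describe the equilibria of all faster layers by a single set, which avoids composing piecewise-affine maps. Second, the induction concerns the trajectory of the original network, so no intermediate closed-loop models are needed. Third, we show that any control that achieves inhibition also achieves recruitment, which reduces the control design to a scalar inequality. The argument allows arbitrary connections between layers and lets all timescale ratios tend to zero jointly. We also show that the nonnegative feedforward term stated in [1] requires, in general, either a timescale-dependent gain or a further hypothesis such as inhibitory input channels. Networks without timescale separation, treated in [1, Theorem V.1], are outside our scope.

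## II. Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbf 1$ for a vector of ones. Inequalities and the threshold $[x]_0^m=\min\{\max\{x,0\},m\}$ act entrywise. For a block vector $y=(y_1,\dots,y_L)$, we put $y_{<k}=(y_1,\dots,y_{k-1})$ and $y_{\le k}=(y_{<k},y_k)$, and likewise for products of sets.

### A. Network Modeling

Consider $L\ge2$ layers, numbered from slowest to fastest, with dynamics

$$
\tau_k\dot x_k=-x_k+\Big[\sum_{j=1}^L W_{k,j}x_j+B_ku_k+c_k\Big]_0^{m_k},\qquad 0\le x_k(0)\le m_k. \tag{1}
$$

The inputs $c_k$ are constant and the saturation levels $m_k$ are positive and finite. By variation of constants, $0\le x_k(t)\le m_k$ for all $t\ge0$. Consequently $-m_k\le\tau_k\dot x_k\le m_k$.

The state $x_k=(x_k^0,x_k^1)$ consists of $r_k$ task-irrelevant nodes followed by the task-relevant ones. As in [1], we assume

$$
r_1=0,\qquad B_k=\begin{bmatrix}B_k^0\\0\end{bmatrix},\qquad B_k^0\in\mathbb R^{r_k\times p_k}\ \text{ has rank } r_k .
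$$

Let $x^0$ stack all task-irrelevant states. Write $y_k=x_k^1$, so that $y=(y_1,\dots,y_L)$ lies in the box $Y=Y_1\times\dots\times Y_L$, where $Y_k=[0,m_k^1]$. Let $W^{11}$ and $W^{10}$ collect the weights into $y$ from $y$ and from $x^0$, respectively. Let $c^1$ and $m^1$ stack the task-relevant inputs and saturation levels, and define

$$
f(y)=-y+[W^{11}y+c^1]_0^{m^1},
$$

with blocks $f_1,\dots,f_L$. The threshold is 1-Lipschitz and the control does not enter the task-relevant nodes. Hence, for every control,

$$
\|\tau_k\dot y_k-f_k(y)\|\le\|W^{10}\|\,\|x^0\|. \tag{2}
$$

### B. Interconnection Topology and Timescales

The network of [1] has cortical layers $\mathcal N_1,\dots,\mathcal N_N$ and a thalamus $\mathcal N_T$, whose timescale lies between those of $\mathcal N_a$ and $\mathcal N_{a+1}$. Listing the layers as

$$
\mathcal N_1,\dots,\mathcal N_a,\ \mathcal N_T,\ \mathcal N_{a+1},\dots,\mathcal N_N
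$$

gives (1) with $L=N+1$. The zero blocks and the signs of the weights in that model will not be used.

We fix $\tau_1$ and measure timescale separation by

$$
\epsilon=\max_{2\le k\le L}\ \tau_k/\tau_{k-1}<1 .
$$

Fix a horizon $t_2\in(0,\infty)$. All limits are taken along an arbitrary sequence of timescales with $\epsilon\to0$, with one solution of (1) for each term. We suppress the sequence index. A signal $w$, which depends on this index, *vanishes* if

$$
\sup_{t\in[t_1,t_2]}\|w(t)\|\to0\qquad\text{for every }t_1\in(0,t_2).
$$

The initial conditions may vary along the sequence. A statement proved for all such sequences is therefore a joint limit in the timescale ratios, uniform in the initial condition.

## III. Hierarchical Thalamocortical Networks

### A. Equilibrium Maps

The states at which all layers faster than layer $k$ are at equilibrium form the set

$$
E_k=\{y\in Y:\ f_j(y)=0\text{ for all }j>k\}.
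$$

If the projection $y\mapsto y_{\le k}$ is a bijection from $E_k$ onto $Y_{\le k}$, we call its inverse $P_k$ and say that $P_k$ *exists*. Thus $P_k$ completes the states of the first $k$ layers with the equilibria of the others. Since $E_L=Y$, the map $P_L$ exists and is the identity.

**Lemma III.1 (Regularity of equilibrium maps):** *Suppose $P_k$ exists. Then:*

*(i) $P_k$ is Lipschitz;*

*(ii) if $v$ is a $Y$-valued signal and $f_j(v)$ vanishes for all $j>k$, then $v-P_k(v_{\le k})$ vanishes.*

*Proof.* (i) Specify for each node whether its input lies in $(-\infty,0]$, $[0,m]$ or $[m,\infty)$, where $m$ is its saturation level. This covers $Y$ by finitely many compact convex sets on which $f$ is affine. Hence $E_k$ is a finite union of nonempty compact convex sets $Q$.

The projection $\pi(y)=y_{\le k}$ is injective on each $Q$. Because $Q-Q$ is convex and symmetric, every vector in its linear span is a multiple of a difference of two points of $Q$. So $\pi$ is injective on this span, where it therefore has a linear inverse. It follows that $P_k$ is Lipschitz on each $\pi(Q)$. Let $\ell$ be the largest of these finitely many constants.

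The sets $\pi(Q)$ cover any segment in $Y_{\le k}$ by finitely many closed subsegments. Cutting the segment at their endpoints and adding the estimates shows that $P_k$ is $\ell$-Lipschitz.

(ii) For $\delta>0$, the set $\{v\in Y:\|v-P_k(v_{\le k})\|\ge\delta\}$ is compact and disjoint from $E_k$. On it, $\sum_{j>k}\|f_j\|$ has a positive lower bound. For each $t_1$, the signal therefore eventually avoids this set throughout $[t_1,t_2]$. ∎

### B. Stability Assumptions

Suppose $P_k$ exists and freeze the slower layers at $q\in Y_{<k}$. The *reduced-order dynamics* of layer $k$ is

$$
\tau_k\dot z=f_k(P_k(q,z)),\qquad z\in Y_k, \tag{3}
$$

with $q$ absent when $k=1$. The right-hand side has the form $-z+G(z)$, where $G:Y_k\to Y_k$ is Lipschitz by Lemma III.1. Solutions are therefore unique, exist for all forward time and remain in $Y_k$. To see this, extend $G$ by clipping its argument to $Y_k$ and use variation of constants.

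**Assumption III.2 (Stability of the reduced-order dynamics):** For $k=L,\dots,2$ in turn and for each $q\in Y_{<k}$, the dynamics (3) is globally exponentially stable (GES) to an equilibrium $h_k(q)\in Y_k$.

Since $Y_k$ is bounded, this gives constants $C,\lambda>0$ such that every solution of (3) satisfies

$$
\|z(t_0+S\tau_k)-h_k(q)\|\le Ce^{-\lambda S}\qquad(S\ge0), \tag{4}
$$

where $t_0$ is its initial time. The constants may depend on $q$. By rescaling time, they do not depend on $\tau_k$.

The recursion in the assumption is well defined. By (4), $h_k(q)$ is the only equilibrium of (3). Since $E_{k-1}=E_k\cap\{f_k=0\}$, the map $P_{k-1}$ then exists and

$$
P_{k-1}(q)=P_k(q,h_k(q)).
$$

**Remark III.3 (Comparison with the assumptions in [1]):** The reduced-order dynamics in [1] are defined by holding the slower layers constant and recursively substituting equilibrium values for the faster ones, which is (3). They are displayed there in five forms, [1, (17)–(21)], according to the position of the layer and with some arguments left implicit. Freezing the slower layers at $q$ adds $\sum_{j<k}W^{11}_{i,j}q_j$ to the constant input of each layer $i\ge k$. Since [1] assumes GES for all constant inputs, its hypotheses imply Assumption III.2, and $h_k(q)$ is the value of the corresponding map in [1, (11)–(14)] at these inputs. The remaining hypothesis of [1], boundedness of the top-layer solutions, holds automatically. •

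### C. Selective Inhibition and Recruitment

Call a $Y$-valued signal $v$ a *target* for layer $k\ge2$ if, at all times,

$$
v_{<k}=y_{<k},\qquad \|f_j(v)\|\le\|W^{10}\|\,\|x^0\|\quad\text{for all }j\ge k. \tag{5}
$$

This notion covers both kinds of reference trajectory used in [1].

- For the thalamus and the layers above it, the reference in [1, (22c)–(22d)] is $h_k(y_{<k})$. This is the $k$th block of the target $P_{k-1}(y_{<k})$.
- Below the thalamus, the reference $z$ in [1, (22e)] is the equilibrium computed with the task-irrelevant input $\sum_{j<k}W^{10}_{k,j}x_j^0$ retained inside the threshold. Put $v=P_k(y_{<k},z)$. Then $f_j(v)=0$ for $j>k$, and $\|f_k(v)\|$ is at most the norm of that input. So $v$ is a target with $v_k=z$.

Let $\bar x_1$ solve (3) for $k=1$ with $\bar x_1(0)=x_1(0)$. The network achieves *selective inhibition and recruitment* if

$$
\begin{aligned}
&\text{[inhibition]:}&&x^0\text{ vanishes};\\
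&\text{[driving layer]:}&&x_1-\bar x_1\text{ vanishes};\\
&\text{[recruitment]:}&&y_k-v_k\text{ vanishes for each }k\ge2\text{ and each target }v\text{ for layer }k.
\end{aligned} \tag{6}
$$

These conditions include all the limits in [1, (22)].

**Theorem III.4 (Selective inhibition and recruitment in hierarchical networks):** *Consider the network (1) of Section II-A under Assumption III.2.*

*(a) Each of the following control laws $u_k=K_kx_k+\bar u_k$ makes $x^0$ vanish, for all initial conditions and all $t_2$.*

- *$K_k=0$ and a suitable constant $\bar u_k$, independent of the timescales. One can take $\bar u_k\ge0$ if $B_k^0w<0$ for some $w\ge0$, and in particular if $B_k^0\le0$.*
- *$\bar u_k=0$ and a suitable gain $K_k$ proportional to $1/\epsilon$, with no sign condition on $B_k^0$.*

*(b) Every control law that makes $x^0$ vanish achieves selective inhibition and recruitment (6).*

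*Proof.* (a) Let $\beta>0$ bound all entries of $\sum_jW_{k,j}x_j+c_k$ from above, for all $k$ and all states with $0\le x_j\le m_j$. Let $R_k$ be a right inverse of $B_k^0$.

For the first law, choose $\bar u_k$ with $B_k^0\bar u_k\le-\beta\mathbf 1$. The vector $-\beta R_k\mathbf 1$ always works, and so does a large multiple of $w$ when $w$ exists. If $B_k^0\le0$, take $w=\mathbf 1$, since $B_k^0$ has no zero row. For the second law, take $u_k=-(\beta/\epsilon)R_kx_k^0$.

Under either law, a task-irrelevant node of layer $k$ with state $\xi\ge\epsilon$ has nonpositive total input, and so obeys $\tau_k\dot\xi=-\xi$. Hence

$$
0\le\xi(t)\le\max\{\epsilon,\ \xi(0)e^{-t/\tau_k}\}.
$$

Such nodes occur only for $k\ge2$, where $\tau_k\le\epsilon\tau_1$. Thus $x^0$ vanishes.

(b) We derive one estimate and apply it first to the lower layers and then to the top one.

*Comparison on a window.* Fix $k$, a point $q\in Y_{<k}$ and a window $I=[t_0,t_0+S\tau_k]\subset[0,t_2]$. Let $z$ solve (3) with $z(t_0)=y_k(t_0)$, and put

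$$
\Delta=\|x^0\|+\|y-P_k(y_{\le k})\|+\|y_{<k}-q\|.
$$

By (2) and the Lipschitz continuity of $f$ and $P_k$,

$$
\tau_k\|\dot y_k-\dot z\|\le\|W^{10}\|\,\|x^0\|+\|f_k(y)-f_k(P_k(q,z))\|\le\Lambda\big(\|y_k-z\|+\Delta\big),
$$

with $\Lambda$ independent of the timescales, of $q$ and of $I$. Gronwall's inequality gives

$$
\sup_I\|y_k-z\|\le\frac{\Lambda e^{\Lambda S}}{\tau_k}\int_I\Delta\,dt\le\Lambda Se^{\Lambda S}\sup_I\Delta. \tag{7}
$$

*Recruitment.* We show by downward induction that $f_k(y)$ vanishes for $k=L,\dots,2$. Suppose $f_j(y)$ vanishes for all $j>k$, which is vacuous for $k=L$. By Lemma III.1(ii), $y-P_k(y_{\le k})$ vanishes.

Assume that $f_k(y)$ does not vanish. Since $Y$ is compact, there are $t_1>0$ and, along a subsequence, times $t^*\in[t_1,t_2]$ such that

$$
y(t^*)\to\eta\in E_k,\qquad f_k(\eta)\ne0 .
$$

Fix $S>0$ and apply (7) with $q=\eta_{<k}$ and $I=[t^*-S\tau_k,\,t^*]$. Eventually $I\subset[t_1/2,t_2]$, so the first two terms of $\Delta$ tend to zero uniformly on $I$. So does the third: the speed bound following (1), together with $\tau_k/\tau_j\le\epsilon$ for $j<k$, gives

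$$
\|y_{<k}(t)-q\|\le S\epsilon\|m^1\|+\|y_{<k}(t^*)-q\|\qquad(t\in I).
$$

Hence $y_k(t^*)-z(t^*)\to0$, and (4) yields

$$
\|\eta_k-h_k(q)\|\le Ce^{-\lambda S}.
$$

Here $\eta$, $q$, $C$ and $\lambda$ do not depend on $S$. Letting $S\to\infty$ gives $\eta_k=h_k(q)$. As $\eta\in E_k$, this means $\eta=P_k(q,h_k(q))$, so $f_k(\eta)=0$. This contradiction completes the induction.

Now let $v$ be a target for layer $k$. For $j\ge k$, the signal $f_j(y)$ vanishes by the above, and $f_j(v)$ vanishes by (5). Since $v_{<k}=y_{<k}$, Lemma III.1(ii) shows that both $y-P_{k-1}(y_{<k})$ and $v-P_{k-1}(y_{<k})$ vanish. Therefore $y_k-v_k$ vanishes.

*Driving layer.* Apply (7) with $k=1$, $I=[0,t_2]$ and $S=t_2/\tau_1$, so that $y_1=x_1$ and $z=\bar x_1$. The signal $\Delta=\|x^0\|+\|y-P_1(y_1)\|$ is uniformly bounded, and it vanishes by the induction and Lemma III.1(ii). Its integral over $[0,t_2]$ therefore tends to zero. The first inequality in (7) gives $\sup_{[0,t_2]}\|x_1-\bar x_1\|\to0$. ∎

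With the ordering of Section II-B, this proves [1, Theorem IV.4], with the sign of the control understood as in the next remark. Setting the corticocortical weights to zero gives the star-connected hierarchical case, [1, Corollary V.3].

**Remark III.5 (Sign of the feedforward control):** The statement in [1] asks for $\bar u_k\ge0$, while its proof uses only the rank of $B_k^0$ and does not check this sign. Theorem III.4 provides a timescale-independent control under the rank condition, and a nonnegative one for inhibitory input channels. For arbitrary signs, it meets the requirement $\bar u_k\ge0$ with a gain that depends on $\epsilon$.

The rank condition alone cannot give both a fixed gain and $\bar u_k\ge0$. Let all weights be zero, so that all the stability assumptions hold. Let a layer $k\ge2$ have one node of each type, with $B_k^0=1$, $c_k=(1,0)$, $m_k=(1,1)$ and $x_k^1(0)=0$. Then $x_k^1\equiv0$. If $\kappa$ is the first entry of $K_k$ and $\bar u_k(t)\ge0$, then

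$$
\tau_k\dot x_k^0\ge1-(1+|\kappa|)x_k^0 .
$$

Thus $x_k^0(t)\ge(1-e^{-t/\tau_k})/(1+|\kappa|)$, which does not vanish for fixed $\kappa$. •

**Remark III.6 (Infinite horizon):** Finiteness of $t_2$ was used only for the driving layer. Under the controls in (a), the same proof shows that the inhibition and recruitment limits hold uniformly on $[t_1,\infty)$ for every $t_1>0$. This requires no stability of the top layer, because targets are evaluated along the actual states of the slower layers. •

**Remark III.7 (Comparison with the original proof):** The proof in [1] rests on four auxiliary results: recursive piecewise affinity [1, Lemma IV.1], Lipschitz continuity [3, Lemma IV.2], a cascade stability lemma from [2], and [5, Proposition 1], which is applied once per eliminated layer. It also designs five families of controls, according to the position of the layer.

Here Lemma III.1(i) replaces the first two results. The cascade lemma is unnecessary because $x^0$ enters only as an error term in (7). The window argument does the work of [5], and it uses (4) only at the single limit point $q$, so no uniformity of the GES constants has to be checked. One control formula serves all layers. Our controls are worst-case choices and may be larger than those of [1], but part (b) applies equally to any more economical law that achieves inhibition. •

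## IV. Conclusions

We have proved selective inhibition and recruitment for saturated hierarchical linear-threshold networks with fully actuated task-irrelevant nodes and GES reduced-order dynamics below the top layer. The proof uses only convexity, compactness and Gronwall's inequality. Once the layers are ordered by timescale, the thalamus needs no separate treatment. The argument gives no rate in $\epsilon$ for recruitment, and it relies on finite saturation levels, so it does not cover the unbounded activations also allowed in [3].
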